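\documentclass[pre,onecolumn,tightenlines,12pt]{revtex4}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\begin{document}

\title{Scale-invariant ensembles of binary matrices whose distribution depends only on the spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider random matrices with elements $0$ and $1$ whose probability is an arbitrary function of their size and spectrum, and which are scale-invariant, in the sense that deleting rows and columns gives the ensemble of smaller size. For adjacency matrices it is shown that such an ensemble, if it has no cliques of linear size, is a superposition of Erd\H{o}s-R\'enyi graphs and of a part with subextensive entropy. The same holds if it has no independent sets of linear size. As a consequence, the R\'enyi entropy of order $q>1$ can be extensive only for superpositions of Erd\H{o}s-R\'enyi graphs. For rectangular matrices, with the singular values as spectrum, a complete classification is obtained with no further assumption: the extreme ensembles are those with independent identically distributed elements and a single one of rank one.
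\end{abstract}
\maketitle

\section{Introduction}

The disordered ensembles of random matrix theory are obtained by letting the variance of a Gaussian ensemble fluctuate. Bohigas, de Carvalho and Pato \cite{BCP} extended the construction to graphs. They observed that the Erd\H{o}s-R\'enyi (ER) distribution of an $N\times N$ adjacency matrix $A$ is a Gaussian weight restricted to binary elements, and they considered its superpositions
\begin{equation}
P^{w}_N(A)=\int w(dp)\,(1-p)^{f}\left(\frac{p}{1-p}\right)^{\frac12 {\rm tr}A^2},
\qquad f=\frac{N(N-1)}{2}, \label{dis}
\end{equation}
where $w$ is a measure on $(0,1)$. Bertuola and Pato \cite{BP} used these models to test the proposal \cite{TGS} that scale invariance makes the entropy \cite{Tsallis}
\begin{equation}
S_q=\frac{1}{q-1}\Big(1-\sum_A P_N^q(A)\Big)
\end{equation}
extensive, that is, asymptotically proportional to $f$. They found that for (\ref{dis}) this requires the Boltzmann-Shannon limit $q\rightarrow1$.

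How general are these models? They share two properties with the Gaussian ensembles. They are {\it spectral}: matrices of the same size with the same eigenvalues have the same probability. And they are {\it scale-invariant}: summing $P_N$ over the last row and column gives $P_{N-1}$. (In Ref. \cite{BP} single elements are removed, which is a stronger requirement.) For continuous Hermitian matrices, the ensembles with these two properties were classified by Pickrell \cite{Pickrell} and by Olshanski and Vershik \cite{OV}. The extreme ones are sums of a scalar, a Gaussian matrix and arbitrarily many terms of rank one. Aldous \cite{Aldous} gave the corresponding result for rectangular matrices. Here we address the discrete problem.

At first sight the discrete family should be much larger. No group of rotations acts on binary matrices, and most graphs are determined by their spectrum together with that of the complement \cite{Xiang}. We show that the opposite happens.

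A spectral ensemble is invariant under permutations of the nodes. If it is also scale-invariant, the Aldous-Hoover theorem \cite{Aldous,Hoover,DJ} gives
\begin{equation}
P_N(A)=\int d\xi\, dx_1\cdots dx_N\prod_{i<j}W_\xi(x_i,x_j)^{A_{ij}}
\left[1-W_\xi(x_i,x_j)\right]^{1-A_{ij}} . \label{AH}
\end{equation}
All variables run over $[0,1]$, and the kernel $W_\xi(x,y)\in[0,1]$ is Borel and symmetric in $x,y$. The variable $\xi$ represents the disorder, and (\ref{dis}) is the case of constant kernels.

\begin{theorem}\label{T1}
Let $P_N$ be a spectral and scale-invariant ensemble of adjacency matrices. Suppose that the size of the largest clique is $o(N)$ in probability, or suppose that the size of the largest independent set is $o(N)$ in probability. Then, for almost every $\xi$, the kernel $W_\xi$ is almost everywhere constant or almost everywhere $\{0,1\}$-valued. Consequently
\begin{equation}
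P_N=P_N^{w}+\theta\,\tilde P_N , \label{dec}
\end{equation}
where $w$ has mass $1-\theta$ and $\tilde P_N$ is an ensemble with $S_1=o(f)$.
\end{theorem}

This leads to a characterization of the disordered graphs in which no hypothesis on cliques appears. It involves the R\'enyi entropy $R_q=\ln[1+(1-q)S_q]/(1-q)$.

\begin{corollary}\label{C1}
For a spectral and scale-invariant ensemble of adjacency matrices the following are equivalent:

(i) $\liminf R_q/f>0$ for some $q>1$;

(ii) adding or deleting one edge changes $P_N$ at most by a factor independent of $N$;

(iii) $P_N=P_N^w$, with $w$ supported in $[\delta,1-\delta]$ for some $\delta>0$.
\end{corollary}

For $m\times n$ binary matrices $B$, spectral means that $P_{m,n}(B)$ depends only on $m,n$ and the singular values. Scale-invariant means that deleting the last row gives $P_{m-1,n}$ and deleting the last column gives $P_{m,n-1}$. In this case the answer is complete.

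\begin{theorem}\label{T2}
The spectral and scale-invariant ensembles of rectangular binary matrices are exactly the superpositions of

(a) the ensembles with independent elements, each equal to $1$ with probability $p\in[0,1]$, and

(b) the ensemble $B_{ij}=u_iv_j$, where the $u_i$ and $v_j$ are independent and uniform on $\{0,1\}$.
\end{theorem}

Theorems of this kind are classical for statistics which can be updated when new elements are added \cite{DF}, such as the row and column sums of a binary matrix \cite{Lauritzen}. Shalizi and Rinaldo \cite{SR} characterized the exponential families which are consistent under sampling, and showed that the usual models built on subgraph counts are not. In our problem the dependence on the statistic is arbitrary and the number of statistics grows with $N$. Moreover, the spectrum of a matrix cannot be computed from the spectrum of a corner and the new row. Thus the individual kernels in (\ref{AH}) are not known in advance to be spectral, and the whole superposition has to be treated at once.

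\section{Ensembles without large cliques}

This section proves Theorem \ref{T1} and its corollary. We apply the switching of Godsil and McKay \cite{GM} to a few nodes, in the presence of arbitrarily many others. The switched graphs must come from some kernel of the same ensemble, and the normalization of that kernel gives the constraint we need.

We shall only use that two graphs have equal probability when they are cospectral {\it and} their complements are cospectral, so both results hold under this weaker hypothesis. It is preserved by passing to complements. We may therefore assume that it is the largest clique which is $o(N)$.

The index $\xi$ will usually be omitted, and a.e. stands for almost every or almost everywhere. A set $B$ of positive measure with $W=1$ a.e. on $B\times B$ produces a clique of linear size. Hence, after discarding a null set of $\xi$, no such set exists. It follows that, for every measurable $B$,
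\begin{equation}
\big|\{u\in B: W(x,u)<1\}\big|>0\quad\mbox{for a.e. }x\in B, \label{free}
\end{equation}
since the exceptional points $x$ would otherwise form such a set. Call a tuple {\it free} if $W(x_i,x_j)<1$ for all $i\ne j$. By (\ref{free}) and induction, if $|B|>0$ then the free $k$-tuples of $B$ have positive measure for every $k$.

Since $L^1$ is separable, for each $\epsilon>0$ there is a countable measurable partition of $[0,1]$ such that the rows $W(x,\cdot)$ of each class are within $L^1$ distance $\epsilon$ of one another. We call it an $\epsilon$-partition.

\subsection{Switching and the visible graph}

Take $4m$ nodes, called roots, divided into $m$ cells of four. Let the graph $\Gamma$ on the roots be either empty or complete. The {\it mark} of any other node is the vector $a\in\{0,1\}^{4m}$ of its connections to the roots. Let $E$ be the set of marks with an even number of ones in each cell. The matrix
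\begin{equation}
M=\tfrac12 J-I ,
\end{equation}
where $J$ is the $4\times4$ matrix of ones, is symmetric and orthogonal. It fixes $0000$ and $1111$, and it sends each binary vector with two ones to its complement. Acting in every cell, it defines an involution $\sigma$ of $E$.

If all the marks of a graph lie in $E$, conjugation by $M\oplus\cdots\oplus M\oplus I$ replaces each mark $a$ by $\sigma a$ and changes nothing else. The conjugating matrix fixes the vector of ones. So the two graphs are cospectral, and so are their complements \cite{GM}.

For $t\in[0,1]^{4m}$ define the vector $v(t)$ with components
\begin{equation}
v_a(t)=\prod_{i}t_i^{a_i}(1-t_i)^{1-a_i},\qquad a\in E,
\end{equation}
and write $(\sigma v)_a=v_{\sigma a}$. Given $\xi$ and the positions $x=(x_1,\dots,x_{4m})$ of the roots, put
\begin{equation}
t(y)=\big(W(x_i,y)\big)_i,\qquad \rho(y)=\sum_{a\in E}v_a(t(y)),\qquad Z=\int\rho(y)\,dy .
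\end{equation}
Thus $Z$ is the probability that a further node has its mark in $E$.

When $Z>0$, such nodes form an infinite marked graph, which we call the {\it visible graph}. Its nodes have independent positions $Y_1,Y_2,\dots$ with distribution $\nu(dy)=\rho(y)dy/Z$. Given the positions, edges are drawn independently with probabilities $W(Y_j,Y_l)$, and marks $a_j$ are drawn independently from the distributions
\begin{equation}
\kappa(Y_j)=v(t(Y_j))/\rho(Y_j).
\end{equation}
Let $Q$ be the law of the edges and marks, the positions being forgotten, and let $\sigma Q$ be the law obtained by applying $\sigma$ to all marks. Finally, let $\Lambda$ be the measure $d\xi\,dx$ multiplied by the probability that roots at $x$ span $\Gamma$.

\begin{lemma}\label{L1}
Let ${\cal P}$ be a set of pairs $(\xi,x)$ with $Z>0$ which contains $\Lambda$-almost all such pairs. Then $\Lambda$-a.e. pair with $Z>0$ has a partner $(\xi',x')\in{\cal P}$ for which $Z'=Z$ and $Q'=\sigma Q$.
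\end{lemma}

{\it Proof.} Let $\gamma$ be a graph on $n\ge1$ nodes with marks in $E$. By (\ref{AH}), the graph on $4m+n$ nodes formed by $\Gamma$ and $\gamma$ has probability $\int Z^nQ(\gamma)\,d\Lambda$. Here and below the integral is over $Z>0$. By switching, this probability does not change when $Q$ is replaced by $\sigma Q$.

Under $Q$, disjoint sets of nodes induce independent marked graphs. So a monomial $F(Q)=Q(\gamma_1)\cdots Q(\gamma_k)$ is, for every large $n$, a sum of terms $Q(\gamma)$ with $\gamma$ on $n$ nodes. Therefore
\begin{equation}
\int Z^n\left[F(Q)-F(\sigma Q)\right]d\Lambda=0
\end{equation}
for all large $n$. As $0<Z\le1$, the Weierstrass theorem extends this to all $n\ge0$. The pairs $(Z,Q)$ and $(Z,\sigma Q)$ are described by countably many bounded coordinates with the same joint moments, so they have the same distribution under $\Lambda$. The set of values taken by $(Z,Q)$ on a Borel subset of ${\cal P}$ of full measure is analytic, hence measurable, and it carries this distribution. It therefore contains $(Z,\sigma Q)$ for a.e. pair. $\Box$

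\subsection{The normalization inequality}

In this subsection $\Gamma$ is empty, so $\Lambda$ is concentrated on free tuples. Let ${\cal R}\subset[0,1]^2$ be the smallest closed set such that
\begin{equation}
\big(W_\xi(z,y),W_\xi(x,y)\big)\in{\cal R}\quad\mbox{for a.e. }(\xi,x,y,z)\mbox{ with }W_\xi(x,z)<1 . \label{R}
\end{equation}
It is symmetric under exchange of the two coordinates. Let ${\cal T}_m$ be the compact set of those $t\in[0,1]^{4m}$ with $(t_i,t_j)\in{\cal R}$ whenever $i\ne j$ lie in the same cell.

Call a pair $(\xi,x)$ {\it good} if it has the following two properties. First, $t(y)\in{\cal T}_m$ for a.e. $y$. Second, for every root $i$ and every $\epsilon>0$,
\begin{equation}
\big|\{u:\rho(u)>0,\ \|W(u,\cdot)-W(x_i,\cdot)\|_1\le\epsilon\}\big|>0 . \label{near}
\end{equation}
In particular, good pairs have $Z>0$.

We claim that $\Lambda$-a.e. pair is good. The first property follows from (\ref{R}). For the second, fix $\xi$ and the roots other than $x_i$. Let $B$ consist of the points $u$ in one class of an $\epsilon$-partition such that $W(u,x_j)<1$ for all $j\neq i$. In a free tuple, $x_i$ belongs to one of these countably many sets $B$. By (\ref{free}), for a.e. $x_i\in B$ there is a set of $u\in B$ of positive measure with $W(u,x_i)<1$. For such $u$ the zero mark has positive probability, so $\rho(u)>0$. Letting $\epsilon$ run through a sequence tending to zero proves the claim.

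The next lemma says that the product form of $\kappa$ can be read from the visible graph. The use of sampled nodes as coordinates is borrowed from the uniqueness theory of graph limits \cite{BCL}.

\begin{lemma}\label{L2}
For a good pair, $\kappa(Y_1)$ is the conditional distribution of the mark $a_1$ given the edges of the visible graph and the marks $a_2,a_3,\dots$. In particular, the law of $\kappa(Y_1)$ is determined by $Q$.
\end{lemma}

{\it Proof.} Let $r(y)=W(y,\cdot)$, regarded as an element of $L^2(\nu)$. If $e$ is an eigenfunction of the kernel $W$ on $L^2(\nu)$ with eigenvalue $\lambda\ne0$, then $e(y)=\langle r(y),e\rangle/\lambda$ is a function of $r(y)$. For $\nu$-a.e. $u$, the row $W(u,\cdot)$ lies in the closed span of these eigenfunctions, so it too is a measurable function of $r$. By (\ref{near}), and since $\nu$ has bounded density, each $W(x_i,\cdot)$ is a limit of such rows in $L^1(\nu)$. Hence $\kappa$ coincides $\nu$-a.e. with a measurable function of $r$.

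For $n\ge2$, partition $[0,1]$ according to the integer parts of $2^n\langle r(y),r(Y_l)\rangle$, $2\le l\le n$. Each of these partitions refines the preceding one. Almost surely the points $r(Y_l)$ are dense in the support of the distribution of $r$, so the scalar products with them separate the points of that support. The partitions therefore generate the same $\sigma$-field as $r$, up to $\nu$-null sets.

For $j\ne l$, the number $\langle r(Y_j),r(Y_l)\rangle$ is almost surely the density of common neighbors of $j$ and $l$. Thus the edges determine which nodes $j>n$ lie in the same class as node $1$. By the law of large numbers, the empirical distribution of the marks of these nodes is the $\nu$-average of $\kappa$ over that class. Since $Y_1$ is independent of the partitions, martingale convergence shows that this average tends to $\kappa(Y_1)$ as $n\rightarrow\infty$.

So $\kappa(Y_1)$ is a function of the edges and of $a_2,a_3,\dots$. By construction, it is the conditional distribution of $a_1$ given these data and the positions. The positions can therefore be dropped from the conditioning. $\Box$

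For a nonnegative vector $u$ indexed by $E$, define
\begin{equation}
\Psi_m(u)=\inf\{\lambda\ge0:\ u=\lambda\, v(t)\mbox{ for some }t\in{\cal T}_m\},
\end{equation}
with $\inf\emptyset=\infty$. This function is homogeneous of degree one and vanishes at $0$. It is lower semicontinuous because ${\cal T}_m$ is compact. A nonzero tensor product determines its factors up to scalars, so
\begin{equation}
\Psi_m(u^{\otimes m})=\Psi_1(u)^m . \label{tensor}
\end{equation}

By Lemma \ref{L1}, a.e. good pair has a good partner. By Lemma \ref{L2}, the vector $\kappa'(Y_1')$ of the partner has the law of $\sigma\kappa(Y_1)$. Consequently, for $\Lambda$-a.e. $(\xi,x)$,
\begin{equation}
\int\Psi_m\big(\sigma v(t(y))\big)dy
=Z\,{\mathbb E}\Psi_m(\sigma\kappa)
=Z'\,{\mathbb E}\Psi_m(\kappa')
=\int\Psi_m\big(v(t'(y))\big)dy\le1 . \label{norm}
\end{equation}

We now let the roots coalesce. Fix $\xi$ such that (\ref{norm}) holds for all $m$ and a.e. free tuple, and fix $\epsilon$-partitions for $\epsilon=1,\frac12,\frac13,\dots$. For a.e. pair of points $(x,z)$ with $W(x,z)<1$, the classes $B\ni x$ and $B'\ni z$ of each partition are such that $W<1$ on a subset of $B\times B'$ of positive measure.

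By Jensen's inequality, there is then a positive measure of tuples in $B^{3m}\times B'^{\,m}$ with $W<1$ on all pairs joining the two groups. When one group is fixed, the other ranges over a Cartesian power of a set. Using (\ref{free}) for one group and then for the other, we find that the free tuples in $B^{3m}\times B'^{\,m}$ have positive measure.

Choose such a tuple satisfying (\ref{norm}), with the first root of each cell in $B'$ and the other three in $B$. Along a subsequence of $\epsilon\rightarrow0$, the rows of the roots converge a.e. to those of $z$ and $x$. Fatou's lemma and (\ref{tensor}) give
\begin{equation}
\int g\big(W(z,y),W(x,y)\big)^m dy\le1,\qquad g(s,t)=\Psi_1\big(\sigma v(s,t,t,t)\big).
\end{equation}
Since $m$ is arbitrary, $g(W(z,y),W(x,y))\le1$ for a.e. $y$. The set $\{g\le1\}$ is closed, so the minimality of ${\cal R}$ yields
\begin{equation}
g(s,t)\le1\quad\mbox{for all }(s,t)\in{\cal R}. \label{g}
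\end{equation}

\subsection{Solution of the inequality}

We show that (\ref{g}) implies
\begin{equation}
{\cal R}\subset\{(s,s):0\le s\le1\}\cup\{(0,1),(1,0)\}. \label{diag}
\end{equation}

Suppose first that $s=0$ and $0<t<1$. The vector $\sigma v(0,t,t,t)$ is positive exactly at the marks $0000$, $1100$, $1010$ and $1001$. But a vector $v(t')$ which is positive at the first three has all $t'_i<1$ and $t'_2,t'_3>0$, so it is also positive at $0110$. Hence $g(0,t)=\infty$. Exchanging zeros and ones gives $g(1,t)=\infty$. Since ${\cal R}$ is symmetric, it has no point with exactly one coordinate in $\{0,1\}$.

For $t\in(0,1)^4$, put $\ell_i=\ln[t_i/(1-t_i)]$ and $D(\ell)=\prod_i(1+e^{\ell_i})$. Then
\begin{equation}
v_a(t)=\frac{e^{a\cdot\ell}}{D(\ell)},\qquad
\big(\sigma v(t)\big)_a=\frac{e^{a\cdot M\ell}}{D(\ell)} .
\end{equation}
Suppose that $\sigma v(t)=\lambda v(t')$. Positivity at $0000$ and $1111$ gives $t'\in(0,1)^4$. As $E$ contains $0$ and spans ${\mathbb R}^4$, we must have
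\begin{equation}
\ell'=M\ell,\qquad \lambda=D(M\ell)/D(\ell). \label{lam}
\end{equation}

Expand $D(\ell)$ as the sum of $e^{a\cdot\ell}$ over $a\in\{0,1\}^4$. The terms with $a\in E$ have the same sum for $\ell$ and for $M\ell$. The others add up to $2e^{L/2}\sum_i\cosh(M\ell)_i$, where $L=\sum_i\ell_i=\sum_i(M\ell)_i$. For $\ell=(c+d,c-d,c-d,c-d)$ we have $M\ell=(c-2d,c,c,c)$, and therefore
\begin{align}
D(M\ell)-D(\ell)&=2e^{L/2}\left[\cosh(c+d)-3\cosh c+3\cosh(c-d)-\cosh(c-2d)\right]\nonumber\\
&=16\,e^{L/2}\sinh^3(d/2)\,\sinh(c-d/2).
\end{align}

Let $(c+d,c-d)$, with $d\neq0$, be the logarithmic coordinates of a point of ${\cal R}$. Then (\ref{g}) gives $d(c-d/2)\le0$. By symmetry the same holds with $-d$ in place of $d$, so
\begin{equation}
|c|\le|d|/2 . \label{cd}
\end{equation}
The finiteness of $g$ also requires $t'\in{\cal T}_1$. By (\ref{lam}), $(c-2d,c)$ then represents a point of ${\cal R}$, and by symmetry so does $(c+2d,c)$. Applying (\ref{cd}) to these two points gives $|c-d|\le|d|/2$ and $|c+d|\le|d|/2$, which are incompatible. This proves (\ref{diag}).

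\subsection{Disordered random graphs}

Call a pair $(x,y)$ {\it soft} if $0<W(x,y)<1$. Apply (\ref{R}) and (\ref{diag}) to the three sides of a triangle. We find that, for a.e. triple in which $(x,y)$ is soft, the values $W(x,z)$ and $W(y,z)$ are either both equal to $W(x,y)$ or both equal to $1$.

Thus the two points of a.e. soft pair have the same row, and this row takes only the values $W(x,y)$ and $1$. Two independent rows can coincide with positive probability only at an atom of their distribution. So, up to null sets, there are countably many disjoint {\it blocks} $B$ of positive measure, with $W=p_B\in(0,1)$ on $B\times B$ and $W=1$ between $B$ and its complement. On the remainder of $[0,1]$ the kernel is $\{0,1\}$-valued.

It remains to exclude blocks with $|B|<1$. Suppose that they occur for a set of $\xi$ of positive measure. We apply Lemma \ref{L1} with one cell and with $\Gamma$ complete. For ${\cal P}$ we take the pairs with $Z>0$ for which $W$ has the structure just found and $t(y)$ is a.e. constant on each block.

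With positive $\Lambda$-measure, $x_2,x_3,x_4$ lie in a block $B$ while $x_1$ lies outside it. Then $t(y)=(1,p,p,p)$ on $B$, where $p=p_B$, and $Z>0$. Almost surely the visible nodes in $B$ form a set $K$ with the following properties:

(1) $K$ is a connected component of the complement of the visible graph.

(2) $K$ has density $\delta>0$. Uniformly over subsets $S,T$ of $K\cap\{1,\dots,n\}$, the number of adjacent pairs in $S\times T$ is $p|S||T|+o(n^2)$.

(3) After $\sigma$ is applied, the marks occurring in $K$ are $1111$, $0011$, $0101$ and $0110$.

Hence the visible graph of a partner in ${\cal P}$ almost surely contains a set with properties (1) and (2) whose marks are those listed in (3). By (1), this set either consists of all the visible nodes of one block or lies in the remainder.

In a block the marks are independent, with probabilities proportional to $v_a(t')$ for a fixed $t'$. The presence of $1111$, $0011$ and $0101$ gives $t'_i>0$ for all $i$ and $t'_2,t'_3<1$. Then $1001$ also occurs, contrary to (3).

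In the remainder, for every $\epsilon>0$, the kernel agrees with a $\{0,1\}$-valued step function outside a set of $\nu'\times\nu'$-measure $\epsilon$. By the law of large numbers, at most $(\epsilon+o(1))n^2$ ordered pairs among the first $n$ nodes lie in the remainder and disagree with this step function. But (2) forces at least $(\delta^2\min(p,1-p)-o(1))n^2$ disagreements, which is impossible for small $\epsilon$. This proves the statement of Theorem \ref{T1} about the kernels.

The constant kernels with values in $(0,1)$ give the first term of (\ref{dec}), and the $\{0,1\}$-valued kernels give the second. The entropy estimate for the latter is standard \cite{Janson}. Average each kernel over the squares of a $k\times k$ grid and round the result. The $k^2$ rounded values and the intervals containing the $N$ positions predict each matrix element with an error probability $\epsilon_k$, which tends to zero as $k\rightarrow\infty$. Thus
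\begin{equation}
S_1(\tilde P_N)\le k^2\ln2+N\ln k+f\,h(\epsilon_k),
\end{equation}
where $h(p)=-p\ln p-(1-p)\ln(1-p)$. Letting $N$ and then $k$ tend to infinity completes the proof of Theorem \ref{T1}.

For Corollary \ref{C1}, note that $(\max P_N)^q\le\sum P_N^q\le(\max P_N)^{q-1}$. So (i) is equivalent to
\begin{equation}
\max_A P_N(A)\le e^{-cf}\quad\mbox{for some }c>0\mbox{ and all large }N. \label{max}
\end{equation}
Clearly (iii) implies (ii). Under (ii), the conditional probability of each value of an element, given any of the other elements, is bounded away from $1$. This gives (\ref{max}).

Finally, assume (\ref{max}). The probability of a clique with $n=\lceil\epsilon N\rceil$ nodes is at most $2^Ne^{-cn(n-1)/2}$, which tends to zero, so Theorem \ref{T1} applies. Since $\max\tilde P_N\ge e^{-S_1(\tilde P_N)}$, we must have $\theta=0$. The empty graph has probability at least $w((0,\delta))(1-\delta)^f$, so $w((0,\delta))=0$ for small $\delta$. The complete graph gives the same conclusion near $p=1$, and (iii) follows.

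The behavior of $S_q$ is now immediate. Under (\ref{dis}) the graph depends on $p$ only through its number of edges, which takes $f+1$ values. For the ensembles of Theorem \ref{T1} this gives
\begin{equation}
\lim_{N\rightarrow\infty}\frac{S_1}{f}=\int w(dp)\,h(p). \label{S1}
\end{equation}
For $q>1$ the entropy $S_q$ is bounded, while for $q<1$ Jensen's inequality gives $\sum P_N^q\ge e^{(1-q)S_1}$. So, whenever $w\ne0$, the entropy $S_q$ is extensive for $q=1$ and for no other fixed $q$.

\section{Ensembles with restricted phase space}

The disordered graphs give positive probability to every matrix. We now turn to ensembles which forbid some matrices. In the symmetric case we give examples showing that the second term of (\ref{dec}) cannot be omitted. In the rectangular case we determine all of them.

\subsection{Symmetric case}

Suppose that some complete graph has probability zero, as happens for bipartite or triangle-free ensembles. Then Theorem \ref{T1} applies, and $w=0$. For instance, the spectral restriction ${\rm tr}A^3=0$ leaves at least $2^{f/2}$ graphs available, yet every spectral and scale-invariant ensemble obeying it has $S_1=o(f)$.

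Nontrivial ensembles of this kind exist. For $k\ge2$, give each node an independent uniform color in $\{0,1,\dots,k\}$, and join two nodes if their colors are different and both nonzero. A graph with at least one edge occurs only if it consists of a complete $j$-partite graph, with $2\le j\le k$, together with isolated nodes. The parts must receive different nonzero colors and the isolated nodes the color $0$, so
\begin{equation}
P_N(A)=\frac{k!}{(k-j)!}\,(k+1)^{-N}.
\end{equation}
By Smith's theorem \cite{Smith}, a graph has exactly one positive eigenvalue if and only if it consists of a complete multipartite graph, with at least two parts, together with isolated nodes. The number of parts is then the rank of $A$. Hence this scale-invariant ensemble is spectral, and its cliques have at most $k$ nodes.

Further examples are given by the exchangeable partitions of Kingman \cite{Kingman}, with each class made into a clique. They are spectral because a disjoint union of cliques is determined by its spectrum \cite{DH}.

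\subsection{Rectangular case}

We prove Theorem \ref{T2}. In the ensembles (a) the probability depends only on ${\rm tr}BB^T$. In (b) every binary matrix of rank one has probability $2^{-m-n}$, and matrices of higher rank do not occur. So all these ensembles are spectral, and they are plainly scale-invariant.

Conversely, a spectral ensemble is invariant under separate permutations of rows and columns. If it is scale-invariant, then by \cite{Aldous,Hoover} its elements are conditionally independent with means $W_\xi(X_i,Y_j)$. Here $\xi,X_i,Y_j$ are independent and uniform, and the kernel need not be symmetric.

Consider first two rows. Given $\xi,X_1,X_2$, the columns are independent and take the value $(a,b)$ with a probability $r_{ab}$. A matrix with $n_{ab}$ columns of each kind has probability ${\mathbb E}\prod r_{ab}^{n_{ab}}$. For
\begin{equation}
(n_{00},n_{01},n_{10},n_{11})=(i+k,\;j,\;j+2l,\;k)
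\end{equation}
there are $i+2(j+k+l)$ columns, and $BB^T$ has eigenvalues $j+k+l\pm\sqrt{k^2+l^2}$. Both expressions are symmetric in $k$ and $l$. Put
\begin{equation}
z=r_{00},\qquad S=r_{01}r_{10},\qquad U=r_{10}^2,\qquad V=r_{00}r_{11}.
\end{equation}
Then ${\mathbb E}\,z^iS^jU^lV^k$ is symmetric in $k$ and $l$. Since these variables are bounded,
\begin{equation}
(z,S,U,V)\ \mbox{ and }\ (z,S,V,U)\ \mbox{ have the same distribution.} \label{swap}
\end{equation}

On the event $S>0$ we have $U>0$. By (\ref{swap}), $V>0$ there as well, almost surely. On this event, exchanging the two rows preserves the distribution and replaces $U$ by $S^2/U$. Combining this with (\ref{swap}), the replacement of $V$ by $S^2/V$ also preserves the distribution. But the normalization
\begin{equation}
z+\sqrt U+\frac{S}{\sqrt U}+\frac Vz=1
\end{equation}
determines $V$ from $z,S,U$. Hence $V=S$, and by (\ref{swap}) also $U=S$. That is, on $S>0$ the two elements of a column are independent and have the same mean.

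The contribution of the event $S>0$ to $P_{2,n}$ is therefore spectral, and so is the contribution of $S=0$. The matrices with $(n_{00},n_{01},n_{10},n_{11})=(2,0,3,2)$ and $(0,1,6,0)$ both have seven columns and squared singular values $6$ and $1$. The second receives no contribution from $S=0$. Thus $r_{00}r_{10}r_{11}=0$ on $S=0$. Moreover, $z=0$ implies $V=0$, so by (\ref{swap}) it almost surely implies $r_{10}=0$. On $S=0$ we therefore have $r_{10}r_{11}=0$, and likewise $r_{01}r_{11}=0$.

We have shown that, for a.e. $\xi$, almost every pair of rows $\phi=W(X_1,\cdot)$ and $\phi'=W(X_2,\cdot)$ satisfies one of three alternatives:

(A) one of them vanishes;

(B) they are equal and $\{0,1\}$-valued;

(C) $\int\phi=\int\phi'=p$ and $\int\phi\phi'=p^2$ for some $p\in[0,1]$.

These conditions are closed in $L^2\times L^2$. They therefore hold for all pairs in the support ${\cal X}$ of the distribution of the row, including $\phi=\phi'$. So every row in ${\cal X}$ is constant or $\{0,1\}$-valued. The same is true of the columns, by transposition.

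If $W$ is not $\{0,1\}$-valued, a set of rows of positive measure are constants in $(0,1)$. Then a.e. column takes values in $(0,1)$ on a set of positive measure, so a.e. column is constant. Together these facts make $W$ constant. The constant kernels give the ensembles (a), which can be subtracted without affecting the spectral property. We may now assume that $W$ is $\{0,1\}$-valued and not constant.

By (A)--(C), distinct nonzero rows in ${\cal X}$ are indicators of pairwise independent events with a common probability $p\in(0,1)$. Their mutual distances are equal, so ${\cal X}$ is discrete and countable, and each of its points has positive mass. The same holds for the columns. Thus $W$ is a step function with countably many classes of rows and of columns. The centered nonzero rows are orthogonal, and Bessel's inequality, applied to the indicator of one class of columns, shows that their number $k$ is finite. Likewise, the number $l$ of distinct nonzero columns is finite.

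Now take three rows. The four even columns $000,110,101,011$ and the four odd columns $111,100,010,001$ give the same matrix $BB^T$. Let $\Pi_e$ and $\Pi_o$ be the products of their conditional probabilities $r_{abc}$. Comparing matrices with eight columns, as in the usual proofs of de Finetti theorems for sufficient statistics, we get
\begin{equation}
{\mathbb E}\,\Pi_e^2={\mathbb E}\,\Pi_e\Pi_o={\mathbb E}\,\Pi_o^2 ,
\end{equation}
so $\Pi_e=\Pi_o$ almost surely. For three pairwise independent events, $r_{abc}$ differs from the product distribution by $(-1)^{a+b+c}\delta$ for some $\delta$. The two products agree at $\delta=0$ and move in opposite directions as $\delta$ varies. Hence any three distinct nonzero rows are independent.

Suppose that $k\ge2$. We count the columns as in Rao's bound for orthogonal arrays \cite{Rao}. On each of the two sets where the first nonzero row is constant, the function $1$ and the other $k-1$ centered rows are orthogonal and nonzero. So each of these sets contains at least $k$ classes of columns, and $l+1\ge2k$. In particular $l\ge2$, and by transposition $k+1\ge2l$. These inequalities are incompatible. Therefore $k=1$, and $W$ is the indicator of a product of two sets of measures $\alpha,\beta\in(0,1]$, not both equal to $1$.

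An $m\times n$ matrix whose ones fill a given $a\times b$ submatrix, with $a,b\ge1$, has the single nonzero singular value $\sqrt{ab}$. Its probability is
\begin{equation}
{\mathbb E}\,\alpha^a(1-\alpha)^{m-a}\beta^b(1-\beta)^{n-b}.
\end{equation}
Compare the shapes $2\times1$ and $1\times2$, and then $2\times2$ and $1\times4$, for all admissible $m$ and $n$. Polynomials in $1-\alpha$ and $1-\beta$ are dense in the continuous functions, so almost surely
\begin{equation}
\alpha^2\beta(1-\beta)=\alpha(1-\alpha)\beta^2,\qquad
\alpha^2\beta^2(1-\beta)^2=\alpha(1-\alpha)\beta^4 .
\end{equation}
The first equation gives $\alpha=\beta$. The second then gives $(1-\alpha)(1-2\alpha)=0$. Thus $\alpha=\beta=\frac12$, which is the ensemble (b). This completes the proof of Theorem \ref{T2}.

\section{Conclusion}

We have studied the binary counterpart of the classification of invariant matrix ensembles. In the continuous case, terms of low rank can be added freely to a Gaussian matrix. In the binary cases treated here, an extreme component of the ensemble cannot combine structure with independent noise. The disordered graphs of Ref. \cite{BCP} are thus the only spectral and scale-invariant graph ensembles with extensive R\'enyi entropy of order $q>1$. For rectangular matrices there is exactly one extreme ensemble besides those with independent elements.

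The symmetric classification is not complete. Theorem \ref{T1} does not cover ensembles in which cliques of linear size and independent sets of linear size both have nonvanishing probability, and we do not know whether its conclusion holds for them. Nor have we determined all the ensembles which can appear as the second term of (\ref{dec}).

\end{document}
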